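# Steiner Arborescences Are Optimal up to a Sharp log log Factor among Bordered Matrix Dilations

Claude

*Autonomous unpublished manuscript*

Oishi and Isaka reduced the size of the matrix dilation of a sparse robust semidefinite programming problem by means of a rectilinear Steiner arborescence. This paper determines how much more can be gained when their monomial basis is replaced by an arbitrary polynomial or rational one. The dilations compared are those that depend only on the support of the constraint and keep the bordered form of the dilated coefficient matrix. For any fixed number $p\ge2$ of parameters, the largest possible gain over the smallest arborescence, among supports with at most $K$ terms, is a factor of order $\log\log K$. The limit holds for every support and is attained by an explicit two-parameter example that uses cancellation. For homogeneous supports, only a constant factor can be gained. When the bordered form is dropped and monomial bases are kept, the worst-case size of the arborescence is of order $dK^{1-2/p}$ for $K\le d^{p/2}$ terms of degree at most $d$ in each parameter.

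**Keywords:** robust semidefinite programming, matrix dilation, sparsity, rectilinear Steiner arborescences, multidimensional realization, lower bounds.

## 1. Introduction

A robust semidefinite programming (robust SDP) problem requires a linear matrix inequality (LMI) to hold for all values of an uncertain parameter. When the dependence on the parameter is polynomial, the matrix-dilation approach [8] replaces this LMI by a larger one that is affine in the parameter. The larger LMI needs to be tested only at the vertices of finitely many subregions, and its size largely determines the computational cost.

Oishi and Isaka [9] reduced this size for sparse problems. Let $S\subset\mathbb Z_+^p$ be the set of exponents occurring in an $m\times m$ constraint. They join $S$ to the origin by a rectilinear Steiner arborescence and use the monomials at its vertices as a basis. The best size obtainable in this way is $mR(S)$, where $R(S)$ is the least number of vertices of such an arborescence. Computing $R(S)$ is NP-hard [11], but in the plane it can be approximated within a factor of two [10].

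Nothing in the approach requires the basis to consist of monomials. A basis element could be a sum that serves several branches of the arborescence at once, with the unwanted terms cancelled later. Cancellation gives large savings in other models of computation [3]. Thus a smallest arborescence need not give a nearly smallest dilation.

In this paper, we measure this possible saving. Let $N_m(S)$ be the least size of a dilation that works for all constraints with support in $S$ and has a bordered coefficient matrix, as in [9]. The basis and its affine orthogonal complement are otherwise arbitrary. For fixed $p\ge2$, we prove that

$$
\sup_{|S|\le K}\ \frac{mR(S)}{N_m(S)}=\Theta(\log\log K)\qquad(K\to\infty), \tag{1}
$$

uniformly in $m$ and without any restriction on the degrees. Hence the smallest arborescence is nearly optimal in this class for every support, but it is not optimal up to a constant.

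The closest earlier result known to us is due to Boralevi, van Doornmalen, Draisma, Hochstenbach, and Plestenjak [2, Theorem 4.5]. They consider determinantal representations of dense polynomials whose coefficients enter through one row, and show by a dimension count that a monomial construction is asymptotically optimal. For a sparse support, counting dimensions and degrees gives only a bound of order $m\max\{|S|,\text{degree}\}$, which does not reflect the geometry of $S$. Our lower bound uses the dimensions of spaces generated by monomial shifts, a device familiar from arithmetic complexity [7]. We compare these dimensions across scales, much as entropies are compared in [6]. The example that attains the bound resembles coding with side information [1].

The paper is organized as follows. Section 2 defines the class of dilations. Section 3 estimates $R(S)$ by a packing number. The two halves of (1) are proved in Sections 4 and 5. Section 6 considers coefficient matrices that are not bordered, and Section 7 concludes.

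Throughout, $p\ge2$ and $q:=p-1$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. For $\alpha\in\mathbb Z^p$, we put $\theta^\alpha:=\prod_i\theta_i^{\alpha_i}$ and call $|\alpha|:=\sum_i\alpha_i$ the *level* of $\alpha$. The set of points of level $\ell$ is $\Lambda_\ell$. Inequalities between vectors are componentwise, and $\bigwedge\Gamma$ is the componentwise minimum of a set $\Gamma$. Distances between exponents are taken in the maximum norm. The symbol $\log$ has base two, $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices, and $\operatorname{sym}Z:=(Z+Z^{\mathrm T})/2$.

## 2. The matrix-dilation approach and bordered dilations

Consider the minimization of a linear function of $x$ subject to ordinary LMIs and the constraint

$$
F(x,\theta)=\sum_{\alpha\in S}F_\alpha(x)\theta^\alpha\succeq O\qquad(\forall\theta\in\Theta).
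$$

Here, $\Theta\subset\mathbb R^p$ is a polytope, $F_\alpha(x)\in\mathbb S^m$ is affine in $x$, and the finite set $S\subset\mathbb Z_+^p$ contains a nonzero point. We write $D:=\max_{\alpha\in S}|\alpha|$.

The approach uses a factorization $2F(x,\theta)=M(\theta)^{\mathrm T}G(x)M(\theta)$ with an $N\times m$ matrix $M(\theta)$. It also needs an *affine orthogonal complement* of $M(\theta)$. This is an $N\times(N-m)$ matrix $H(\theta)$, affine in $\theta$, such that $M(\theta)^{\mathrm T}H(\theta)=O$ and $[M(\theta)\ \ H(\theta)]$ is nonsingular for all $\theta\in\mathbb R^p$. The robust constraint holds on a subpolytope if, for some $W$,

$$
G(x)+H(\theta)W^{\mathrm T}+WH(\theta)^{\mathrm T}\succeq O \tag{2}
$$

holds at its vertices [9, Lemma 1].

**Definition 1.** A *bordered dilation* of size $N$ for $(S,m)$ is a pair $(M,H)$ with the following properties.

(a) The top $m\times m$ block of the $N\times m$ matrix $M(\theta)$ is $I_m$, and $H(\theta)$ is an affine orthogonal complement of $M(\theta)$.

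(b) For any matrices $F_\alpha\in\mathbb S^m$, $\alpha\in S$, we can write $2\sum_\alpha F_\alpha\theta^\alpha=M(\theta)^{\mathrm T}GM(\theta)$ with a constant symmetric $G$ whose lower-right $(N-m)\times(N-m)$ block is zero.

The least such $N$ is denoted by $N_m(S)$. □

The matrix $G$ in (b) can be chosen linearly in the coefficients, so that (2) is an LMI. We do not assume that $M$ is polynomial or has a Kronecker-product form. Dilations tailored to particular numerical coefficients are outside this definition.

A finite set $V\subset\mathbb Z_+^p$ containing the origin is the vertex set of a rectilinear arborescence precisely when each nonzero point of $V$ is another point of $V$ plus a standard unit vector. Thus $R(S)$ is the least cardinality of such a set containing $S$. The construction in [9, Section 3] is a bordered dilation, so that

$$
N_m(S)\le mR(S). \tag{3}
$$

**Remark 2.** Every bordered dilation retains the error bound of [9, Theorem 9], with different constants. The hypotheses are the same, namely strict feasibility and bounded level sets.

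Indeed, put $E:=[I_m\ \ O]$. The kernel of $H(\theta)^{\mathrm T}$ is the range of $M(\theta)$, and $EM(\theta)=I_m$. Hence

$$
T(\theta):=\begin{bmatrix}E\\H(\theta)^{\mathrm T}\end{bmatrix}\ \text{ is nonsingular},\qquad T(\theta)M(\theta)=\begin{bmatrix}I_m\\O\end{bmatrix}. \tag{4}
$$

On a subregion with center $\theta^{\mathrm c}$ and radius at most $r$, take $W=H(\theta^{\mathrm c})/r$. Suppose that $x$ lies in a fixed bounded set and $F(x,\theta)\succeq\epsilon I$. In the coordinates $(\xi,\eta)=T(\theta)z$, the quadratic form of the matrix in (2) is at least

$$
2\epsilon\|\xi\|_2^2-\gamma\|\xi\|_2\|\eta\|_2+(2/r-\gamma)\|\eta\|_2^2,
$$

where $\gamma>0$ is independent of $r$ and $\epsilon$. This is nonnegative for $r\le1/\gamma$ and $\epsilon=\gamma^2r/8$. The perturbation argument of [9, Section 4] now gives an error $O(r)$. □

## 3. An estimate of the smallest arborescence

In this section, we replace $R(S)$ by a quantity that is defined separately on each level. For $\alpha\in S$ and $0\le\ell\le|\alpha|$, we call

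$$
\Omega(\alpha,\ell):=\{\beta\in\Lambda_\ell\mid\beta\le\alpha\}
$$

a *window* of level $\ell$ and *size* $|\alpha|-\ell$. Its points may have negative coordinates, and its diameter is at most its size. Let $\nu_\ell$ be the largest number of pairwise disjoint windows of level $\ell$, and put $\nu(S):=\sum_{\ell=0}^D\nu_\ell$.

**Proposition 3.** *For every support, $\nu(S)\le R(S)\le C\nu(S)$.*

In the plane, a level-by-level comparison of this kind underlies the merging algorithm of Rao, Sadayappan, Hwang, and Shor [10]. To treat all dimensions, we add a second merging rule. We first record two elementary facts. A set is said to *pierce* a family of windows if it meets each of them.

**Lemma 4.** (a) *If $z\in\Lambda_\ell$ has distance at least $pa>0$ from $\Omega(\alpha,\ell)$, then $z_i\ge\alpha_i+a$ for some $i$.*

(b) *Let $h\in\mathbb Z_+$. The windows of level $\ell$ and size at least $h$ that meet a given ball of radius $\rho(h+1)$ can be pierced by a number of points depending only on $p$ and $\rho$. In particular, only boundedly many of them can be pairwise disjoint.*

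*Proof.* (a) Suppose that $z_i<\alpha_i+a$ for all $i$. Lower $z$ to $\bigwedge\{z,\alpha\}$, which decreases the level by less than $pa$. Then raise coordinates toward $\alpha$ until the level is $\ell$ again. This gives a point of the window at distance less than $pa$ from $z$.

(b) Let such a window $\Omega(\alpha,\ell)$ meet the ball at $z$. Choose $\alpha'$ of level $\ell+h$ with $z\le\alpha'\le\alpha$. The subset $\{\beta\in\Lambda_\ell\mid\beta\le\alpha'\}$ of the window lies within distance $h$ of $z$. In the first $q$ coordinates, it contains a cube with $s:=\lfloor h/q\rfloor+1\ge(h+1)/q$ points on each side. It therefore contains a point whose first $q$ coordinates are multiples of $s$. Only boundedly many such points of $\Lambda_\ell$ lie within distance $h$ of the ball. □

We also use the well-separated pair decomposition of Callahan and Kosaraju [4], in the following form. For a finite set $P\subset\mathbb R^p$, there is a list of at most $C|P|$ pairs $(y,w)\in P\times(0,\infty)$ such that, for any distinct $z,z'\in P$, some pair in the list satisfies

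$$
\|z-y\|\le w,\qquad w/2\le\|z-z'\|\le2w. \tag{5}
$$

To obtain the list, take a decomposition with a sufficiently large separation constant. Choose representatives $y,y'$ of the two sides of each of its pairs, and list $(y,\|y-y'\|)$ and $(y',\|y-y'\|)$.

*Proof of Proposition 3.* A directed path from the origin to $\alpha$ meets every window $\Omega(\alpha,\ell)$. This gives the first inequality.

For the second, we merge subsets of $S$, called *clusters*, starting from the singletons. The steps are indexed by $\ell=D,D-1,\dots,0$. At step $\ell$, a set $\Gamma\subset S$ is *active* if $|\bigwedge\Gamma|\ge\ell$, and its *height* is $\max_{\alpha\in\Gamma}|\alpha|-\ell$. We apply the following rules until neither is applicable.

1. Merge two active clusters whose union is active.
2. Merge $24p+1$ active clusters if their union $\Gamma$ satisfies $\ell-|\bigwedge\Gamma|\le12p\,h$, where $h$ is their least height.

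After step $0$, only the cluster $S$ remains. Let $n_\ell$ be the number of active clusters at the end of step $\ell$.

We first show that $n_\ell\le C\nu_\ell$. Take a smallest window of level $\ell$, pierce all windows meeting it by Lemma 4(b), remove them, and repeat. The windows taken are disjoint. Hence a set $P\subset\Lambda_\ell$ with $|P|\le C\nu_\ell$ pierces all windows of this level. For each $\alpha\in S$ with $|\alpha|\ge\ell$, fix $z_\alpha\in P$ with $z_\alpha\le\alpha$.

By Rule 1, at most $|P|$ active clusters have all their points $z_\alpha$ equal. For any other active cluster $\Gamma$, let $z,z'$ attain the diameter of $\{z_\alpha\mid\alpha\in\Gamma\}$, and assign $\Gamma$ to a pair $(y,w)$ satisfying (5). The level-$\ell$ windows of the elements of $\Gamma$ have a common point, so the height of $\Gamma$ is at least $\|z-z'\|/2\ge w/4$. Moreover, every $z_\alpha$ with $\alpha\in\Gamma$ is within $3w$ of $y$. The componentwise minimum over all clusters assigned to $(y,w)$ therefore has level at least $\ell-3pw$. By Rule 2, at most $24p$ clusters are assigned to each pair. Thus $n_\ell\le C\nu_\ell$.

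Next, consider the tree of merges, in which $\Gamma^+$ denotes the parent of $\Gamma$. Let $t(\Gamma)$ be the step at which $\Gamma$ is created, with $t(\{\alpha\}):=|\alpha|$. Put

$$
\delta(\Gamma):=t(\Gamma)-\Big|\bigwedge\Gamma\Big|,\qquad \Delta:=\sum_\Gamma\delta(\Gamma),\qquad \bar n:=\sum_\ell n_\ell.
$$

We have $\delta(\Gamma)\ge0$, since otherwise Rule 1 would still have been applicable at the end of the preceding step. Also, $\delta(\Gamma)=0$ unless $\Gamma$ is created by Rule 2. A cluster $\Gamma\ne S$ is counted in $n_\ell$ whenever $t(\Gamma^+)<\ell\le|\bigwedge\Gamma|$, and $S$ is counted whenever $\ell\le|\bigwedge S|$. Consequently,

$$
\Big|\bigwedge S\Big|+\sum_{\Gamma\ne S}\Big(\Big|\bigwedge\Gamma\Big|-t(\Gamma^+)\Big)\le\bar n. \tag{6}
$$

Give the edge between $\Gamma$ and $\Gamma^+$ the weight $t(\Gamma)-t(\Gamma^+)\ge0$. By (6), the total weight is at most $\Delta+\bar n$. At each merge, designate one child of greatest height. For every other child, follow the edge from its parent to it, and then follow designated children down to a leaf. These paths are edge-disjoint, and the weight of each is the height of that child at the time of the merge. A cluster $\Gamma$ created by Rule 2 supplies $24p$ paths, each of weight at least $\delta(\Gamma)/(12p)$. Hence $2\Delta\le\Delta+\bar n$, that is, $\Delta\le\bar n$.

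Finally, join the origin to $\bigwedge S$, and each $\bigwedge\Gamma^+$ to $\bigwedge\Gamma$, by monotone lattice paths. Their vertices form the vertex set of an arborescence for $S$. By (6), their total length is at most $\bar n+(24p+1)\Delta\le C\nu(S)$. □

## 4. A lower bound on the size of a bordered dilation

We now state the first main result.

**Theorem 5.** *For every support $S$ and every $m\ge1$,*

$$
N_m(S)\ge\frac{c\,mR(S)}{\log\log(4|S|)}.
$$

*If all points of $S$ have the same level, then $N_m(S)\ge c\,mR(S)$.*

**Example 6.** Let $p=2$ and $S=\{\alpha\in\mathbb Z_+^2\mid|\alpha|=d\}$. The windows of size $h$ are $d+1$ consecutive intervals of $h+1$ points, so $\nu(S)=\sum_{h=0}^d\lceil(d+1)/(h+1)\rceil$. Hence $N_m(S)=\Theta(md\log d)$, although the degree and the number of terms are both $O(d)$. □

The proof has three steps. We associate a linear space with each finite set of exponents, bound the intersections of neighboring spaces, and show that disjoint windows force many such intersections.

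Fix a bordered dilation of size $N$. With $E$ as in Remark 2, the matrices $G$ allowed in Definition 1 are exactly those of the form $E^{\mathrm T}L+L^{\mathrm T}E$. Therefore the space

$$
X:=\{\operatorname{sym}(LM(\theta))\mid L\in\mathbb R^{m\times N}\}
$$

contains $\theta^\alpha\mathbb S^m$ for every $\alpha\in S$. Its dimension is at most $mN$, and its elements are rational by (4). For a finite set $J\subset\mathbb Z^p$, define

$$
X(J):=\sum_{\beta\in J}\theta^{-\beta}X.
$$

The dimension of $X(J)$ over $\mathbb R$ is invariant under translation of $J$.

**Lemma 7.** *If $t\in\mathbb Z^p$ and $J+t$ contains a window, then $\theta^t\mathbb S^m\subset X(J)$.*

*Proof.* Multiplying the identity in (4) by $T(0)^{-1}$ gives

$$
M(\theta)=B+A(\theta)M(\theta),\qquad A(\theta)=\sum_{i=1}^p\theta_iA_i, \tag{7}
$$

with constant matrices $B$ and $A_i$. Thus $A(\theta)^kB$ is the part of degree $k$ in the Taylor series of $M$ at the origin.

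Let the window be $\Omega(\alpha,\ell)$, of size $h$. For $Z\in\mathbb S^m$, choose $L$ with $\operatorname{sym}(LM)=\theta^\alpha Z$. Then $\operatorname{sym}(LA(\theta)^kB)=O$ for $k<|\alpha|$. Since $h\le|\alpha|$, iterating (7) yields

$$
\theta^\alpha Z=\operatorname{sym}\big(LA(\theta)^hM(\theta)\big)\in\sum_{\gamma\ge0,\ |\gamma|=h}\theta^\gamma X.
$$

Multiplication by $\theta^{t-\alpha}$ shows that $\theta^tZ\in X(\Omega(\alpha,\ell)-t)\subset X(J)$. □

For each index $i$, fix an index $i'\ne i$. The $q$ coordinates other than the $i'$th identify every level with $\mathbb Z^q$. Consider a box $J\subset\Lambda_0$ with $a$ points in direction $i$ and $b$ points in each of the other $q-1$ directions, and put $f_i(a,b):=\dim X(J)$. Define

$$
g_i(u):=2^{-uq}f_i(2^u,2^u)\qquad(u=0,1,\dots).
$$

Cutting a cube into $2^q$ equal cubes shows that

$$
mN\ge g_i(0)\ge g_i(1)\ge\cdots\ge0. \tag{8}
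$$

A cube of side $b>D$ has at least $(b-D)^q$ translates that contain a window on each of the levels $0,\dots,D$. The spaces $\theta^t\mathbb S^m$ are independent and have dimension at least $m^2/2$. Applying Lemma 7 and (8) and letting $b=2^u\to\infty$, we obtain

$$
D+1\le2N/m. \tag{9}
$$

**Lemma 8.** *Let $a=2^u\le b=2^v$. Let $J'\subset\Lambda_0$ be a cube of side $b$, and let $J$ be the box of thickness $a$ that extends $J'$ in direction $i$. Then*

$$
\dim\big(X(J)\cap X(J')\big)\le2ab^{q-1}\big[g_i(u)-g_i(v+1)\big].
$$

*Proof.* Write $f(k):=f_i(k,b)$. The increment $f(k+1)-f(k)$ is the dimension contributed by one layer modulo the preceding $k$ layers. By translation invariance, it is nonincreasing in $k$. The dimension in question is therefore

$$
f(a)+f(b)-f(a+b)\le f(a)-\frac ab\big[f(2b)-f(b)\big].
$$

Cutting into cubes of side $a$ gives $f(a)\le ab^{q-1}g_i(u)$ and $f(b)\le b^qg_i(u)$. Cutting a cube of side $2b$ into $2^{q-1}$ boxes gives $f(2b)\ge2b^qg_i(v+1)$. Substitution proves the claim. □

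Fix a power of two $\kappa\ge4p+3$. For integers $0\le u\le v$, call a point $z$ a *$(u,v)$-site* if there are two windows on its level with the following properties:

- the first contains $z$ and has size at most $2^u$;
- every point of the second has distance between $2p\,2^u$ and $\kappa2^v$ from $z$.

A set of $(u,v)$-sites is *separated* if any two of them on the same level have distance at least $2^v$. Let $s(u,v)$ be the largest cardinality of a separated set, with all levels counted together.

**Lemma 9.** *For any family of pairwise disjoint integer intervals $[u,v]$ in $\mathbb Z_+$, we have $\sum s(u,v)\le CN/m$.*

*Proof.* Put $a=2^u$ and $b=\kappa2^v$, and take a separated set of $(u,v)$-sites. Let $z$ be one of them, with second window $\Omega(\alpha,\ell)$. By Lemma 4(a), some $i$ satisfies $z_i\ge\alpha_i+2a$. We count the sites belonging to a fixed $i$.

In $\Lambda_0$, define

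$$
\begin{aligned}
J&:=\{\beta\mid0<\beta_i\le4a,\ \ -4b<\beta_j\le0\ \ (j\ne i,i')\},\\
J'&:=\{\beta\mid-4b<\beta_j\le0\ \ (j\ne i')\}.
\end{aligned}
$$

There are $ab^{q-1}$ points $t\in\Lambda_\ell$ with

$$
z_i-2a\le t_i<z_i-a,\qquad z_j+b\le t_j<z_j+2b\quad(j\ne i,i').
$$

For each of them, $J+t$ contains the first window of $z$ and $J'+t$ contains the second. By Lemma 7, $\theta^t\mathbb S^m\subset X(J)\cap X(J')$.

A given $t$ arises from at most $C$ sites, because these sites lie on its level, are within distance $2pb$ of it, and are $2^v$ apart. Apply Lemma 8 with side lengths $4a$ and $4b$, and sum over $i$. With $k_0:=\log(8\kappa)$, this gives

$$
s(u,v)\le\frac C{m^2}\sum_{i=1}^p\big[g_i(u)-g_i(v+k_0)\big].
$$

When we sum over disjoint intervals, each difference $g_i(k)-g_i(k+1)$ occurs at most $k_0$ times. The lemma follows from (8). □

It remains to show that $O(\log\log(4|S|))$ families of intervals account for the disjoint windows.

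*Proof of Theorem 5.* Write $K=|S|$ and $\nu=\nu(S)$. On each level $\ell$, choose $\nu_\ell$ disjoint windows. Discard those whose size $h$ satisfies $h+1\le\nu/(2K)$. At most $\nu/2$ windows are discarded, and the remaining ones satisfy

$$
\nu/(2K)<h+1\le D+1\le\nu.
$$

Call $\lceil\log(h+1)\rceil$ the *scale* of a window. The remaining scales lie in an interval $Q\subset\mathbb Z_+$ of $2^r$ consecutive integers, where $r+1\le C\log\log(4K)$. Fix a point $z(\Omega)$ in every remaining window, and put $\lambda:=2p+1$.

On each level, construct families $\mathcal N_0,\mathcal N_1,\dots$ of windows as follows, with $\mathcal N_{-1}$ empty. To obtain $\mathcal N_u$, first take a maximal subfamily of $\mathcal N_{u-1}$ whose points are more than $\lambda2^u$ apart. Then extend it maximally, keeping this separation, by windows of scale $u$.

A window belonging to some $\mathcal N_u$ is a *leader*. The indices $u$ for which it does so form an interval, its *lifetime*, which begins at its scale. If a window of scale $u$ is not a leader, its point is within $\lambda2^u$ of the point of a member of $\mathcal N_u$. We *attach* it to one such member. By Lemma 4(b), each leader has at most $C$ attached windows of any one scale. Let $Q(\Omega)$ be the set of scales of the windows attached to $\Omega$. This set is contained in the lifetime of $\Omega$, and

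$$
\nu\le C\sum_{\Omega\text{ leader}}\big(1+|Q(\Omega)|\big). \tag{10}
$$

We first count the leaders. At most one leader on each level has an infinite lifetime. Suppose that the lifetime of $\Omega$ ends at $u$. Then another member $\Omega'$ of $\mathcal N_u$ satisfies

$$
\lambda2^u<\|z(\Omega)-z(\Omega')\|\le\lambda2^{u+1}.
$$

Both windows have size less than $2^u$, so $z(\Omega)$ is a $(u,u)$-site. For fixed $u$, these sites are separated. By Lemma 9 and (9),

$$
\text{the number of leaders is at most }CN/m. \tag{11}
$$

If all points of $S$ have the same level, then the windows of any one level have the same size, so $|Q(\Omega)|\le1$. In this case, (10), (11), and Proposition 3 prove the second assertion.

In general, there is a constant $k_1\ge2$, depending only on $p$, with the following property. If $[u,v]$ is contained in the lifetime of a leader $\Omega$ and contains at least $k_1$ elements of $Q(\Omega)$, then $z(\Omega)$ is a $(u,v)$-site. Indeed, $\Omega$ has size less than $2^u$. The corresponding attached windows are disjoint, have size at least $\lfloor2^{u-1}\rfloor$, and lie within distance $(\lambda+1)2^v$ of $z(\Omega)$. By Lemma 4(b), if $k_1$ is large enough, one of them misses the ball of radius $2p\,2^u$ about $z(\Omega)$. For fixed $[u,v]$, the sites so obtained are separated, since their leaders belong to $\mathcal N_v$.

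Repeated bisection of $Q$ gives $r+1$ generations of dyadic intervals. Call a dyadic interval *heavy* for $\Omega$ if it contains at least $k_1$ elements of $Q(\Omega)$. If there are $e$ heavy intervals, then $Q$ is partitioned into $e+1$ maximal dyadic intervals that are not heavy. Hence $|Q(\Omega)|\le k_1(e+1)$. In each generation, at most two heavy intervals fail to be contained in the lifetime of $\Omega$. If $e(\Omega)$ counts those that are contained in it, then

$$
|Q(\Omega)|\le k_1\big(e(\Omega)+2r+3\big).
$$

Lemma 9, applied to each generation, gives $\sum_\Omega e(\Omega)\le C(r+1)N/m$. Together with (10) and (11), this yields $\nu\le C(r+1)N/m$. Proposition 3 completes the proof. □

**Remark 10.** For $m=1$, the proof uses only (7) and the fact that the entries of $M$ span the prescribed monomials. The same lower bound therefore holds for the order of any realization

$$
(\theta^\alpha)_{\alpha\in S}=L\Big(I-\sum_i\theta_iA_i\Big)^{-1}B
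$$

of Fornasini–Marchesini type [5]. □

## 5. An example attaining the lower bound

The second main result shows that the iterated logarithm in Theorem 5 is necessary.

**Theorem 11.** *For every integer $n\ge2$, there is a support $S_n\subset\mathbb Z_+^2$ with $|S_n|\le32^n$ such that, for all $m$,*

$$
R(S_n)\ge\Big(\frac{\ln n}{5}-1\Big)n^32^n,\qquad N_m(S_n)\le9m\,n^32^n.
$$

Appending zero coordinates gives the same example for every $p\ge2$. With $n=\lfloor(\log K)/5\rfloor$, Theorems 5 and 11 prove (1). These estimates show a gain only for extremely large supports, so the example is not proposed for numerical use.

We work with polynomials in $\zeta=\theta_2/\theta_1$. Define

$$
e_j:=\zeta^{j2^n}\quad(1\le j\le n),\qquad \phi_i:=\sum_{k=1}^i\zeta^{-2^{i-k}}e_k\quad(1\le i\le n).
$$

Let $U$ be the span of these $2n$ polynomials, and put $U[h]:=U+\zeta U+\dots+\zeta^hU$. The next lemma shows that the same sums $\phi_i$ allow us to recover monomials below every $e_j$.

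**Lemma 12.** *If $j,t\ge1$ are integers with $8^jt\le2^n$, then $\zeta^{-t}e_j\in U[8^jt]$.*

*Proof.* We use induction on $j$. Let $\tau$ be the power of two with $2t\le\tau<4t$, and define $i$ by $2^i=2^j\tau$. Then $j<i\le n$, and

$$
\zeta^{\tau-t}\phi_i=\sum_{k=1}^i\zeta^{-t_k}e_k,\qquad t_k:=t-\tau+2^{j-k}\tau.
$$

The left-hand side belongs to $U[3t]$. The term with $k=j$ is the desired monomial. For $k>j$, we have $-3t<t_k\le0$, so the term belongs to $U[3t]$. For $k<j$, we have $1\le t_k\le4\cdot2^{j-k}t\le8^{j-k}t$, so the term belongs to $U[8^jt]$ by induction. Subtracting these terms proves the claim. □

*Proof of Theorem 11.* Put $\ell_0:=n^22^n$. A *track* is a pair $(j,t)$ with

$$
1\le j\le n,\qquad t=32^{jr},\qquad r\in\mathbb Z,\quad 0\le r<\lfloor n/(5j)\rfloor.
$$

Every track satisfies $32^jt\le2^n$. Its *period* $\pi:=16^jt$ divides $\ell_0$. For each track, put into $S_n$ the points whose second coordinate is $j2^n-t$ and whose level is a multiple of $\pi$ in $(\ell_0,2\ell_0]$. Then $|S_n|\le n^2\ell_0\le32^n$.

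Fix a level $\ell\in(\ell_0,2\ell_0]$. Each track has a window of level $\ell$ and size less than $\pi$. The points $\beta$ of this window satisfy

$$
j2^n-\beta_2\in[t,t+\pi)\subset[t,32^jt)\subset[1,2^n).
$$

These windows are therefore disjoint for different tracks. Hence

$$
R(S_n)\ge\nu(S_n)\ge\ell_0\sum_{j=1}^n\Big\lfloor\frac n{5j}\Big\rfloor\ge n\ell_0\Big(\frac{\ln n}5-1\Big).
$$

To construct the dilation, we define spaces $U_0,\dots,U_{2\ell_0}$ of polynomials in $\zeta$ such that

$$
U_0=\mathbb R,\qquad U_{\ell+1}\subset U_\ell+\zeta U_\ell,\qquad \zeta^{\alpha_2}\in U_{|\alpha|}\quad(\alpha\in S_n). \tag{12}
$$

At most $n(n+1)$ exponents $k$ occur in the generators of $U$, and they all lie in $[0,n2^n]$. For $\ell\le n2^n$, let $U_\ell$ be spanned by the corresponding monomials $\zeta^{\min\{k,\ell\}}$. For larger $\ell$, begin with $U_\ell=U$. The first two conditions of (12) now hold.

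Let $\alpha\in S_n$ belong to the track $(j,t)$, and put $h=8^jt$. By Lemma 12, $\zeta^{\alpha_2}=\sum_{k=0}^h\zeta^kv_k$ with $v_k\in U$. Horner's rule

$$
w_0=v_h,\qquad w_k=\zeta w_{k-1}+v_{h-k}\quad(1\le k\le h)
$$

ends with $w_h=\zeta^{\alpha_2}$. Add $w_k$ to $U_{|\alpha|-h+k}$ for $1\le k\le h$. Since $|\alpha|-h\ge\ell_0>n2^n$, this preserves the first two conditions. Doing so for every $\alpha$ establishes the third.

A track adds at most $h\ell_0/\pi=2^{-j}\ell_0$ dimensions, and there are at most $n$ tracks for each $j$. Therefore,

$$
\sum_\ell\dim U_\ell\le(n2^n+1)n(n+1)+4n\ell_0+n\ell_0\le9n\ell_0.
$$

By (12), the elements of $\theta_1^\ell U_\ell$ are homogeneous polynomials in $\theta$ of degree $\ell$. List bases of these spaces in a column $\widetilde M(\theta)$, in order of increasing degree and starting with $1$. Each later entry is a combination of earlier entries with coefficients linear in $\theta$. These relations form the columns of an affine matrix $\widetilde H(\theta)$ with $\widetilde M^{\mathrm T}\widetilde H=O$. Deleting the first row of $\widetilde H$ leaves a triangular matrix with unit diagonal. Hence $\widetilde H$ has full column rank everywhere and is an orthogonal complement of $\widetilde M$.

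Finally, $\theta^\alpha=l_\alpha^{\mathrm T}\widetilde M(\theta)$ with a constant vector $l_\alpha$ for every $\alpha\in S_n$. Take $M=\widetilde M\otimes I_m$ and $H=\widetilde H\otimes I_m$. Definition 1(b) holds with $G=E^{\mathrm T}L+L^{\mathrm T}E$ and $L=\sum_\alpha l_\alpha^{\mathrm T}\otimes F_\alpha$. □

## 6. Dilations without the bordered form

The bordered form is essential in Theorem 5. Suppose that $S\subset Y+Y$ for a finite set $Y\subset\mathbb Z_+^p$, and take the matrices $M$ and $H$ of an arborescence for $Y$. Write each $\alpha\in S$ as $\beta+\gamma$ with $\beta,\gamma\in Y$, and add $F_\alpha(x)$ to each of the blocks $(\beta,\gamma)$ and $(\gamma,\beta)$ of $G(x)$. The least size obtained in this way is $mR_2(S)$, where

$$
R_2(S):=\min\{R(Y)\mid S\subset Y+Y\}.
$$

This use of sumsets appears in [2], where it gives determinantal representations of the optimal order $d^{p/2}$ for dense polynomials. The sparse counterpart for arborescences is as follows.

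**Proposition 13.** *For integers $d\ge1$ and $1\le K\le d^{p/2}$, the maximum of $R_2(S)$ over $S\subset\{0,\dots,d\}^p$ with $|S|\le K$ lies between $c\,dK^{1-2/p}$ and $C\,dK^{1-2/p}$.*

*Proof.* Put $k=\lceil K^{1/p}\rceil$ and $\sigma=\lceil(d+1)/k^2\rceil\le6d/k^2$, and write $[k]=\{0,\dots,k-1\}$. Decompose the grid $\sigma[k^2]^p$ as $Y_1+Y_2$, where $Y_1$ carries the first $\lfloor p/2\rfloor$ coordinates and $Y_2$ the last $\lfloor p/2\rfloor$. For odd $p$, split the middle coordinate as $\sigma[k]+\sigma k[k]$.

Each $Y_i$ has $k^p$ points. Every point of $Y_i$ off the coordinate axes is another point of $Y_i$ plus $\sigma$ times a unit vector. Thus $R(Y_1\cup Y_2)\le C\sigma k^p$. Each $\alpha\in S$ equals $\beta_1+\beta_2+\gamma$ with $\beta_i\in Y_i$ and $\gamma\in[\sigma]^p$, and adjoining $\beta_1+\gamma$ costs at most $p\sigma$ vertices. This proves the upper bound.

For the lower bound, put $\sigma=\lfloor dK^{-2/p}\rfloor\ge1$. Let $\varepsilon>0$ be a small constant, and suppose that $K\ge1/\varepsilon$. An arborescence with vertex set $V$, $|V|\le\varepsilon\sigma K$, can be traversed from the origin in at most $2\varepsilon\sigma K$ unit steps. Partition $\mathbb Z^p$ into cubes of side $\sigma$, and record the current cube every $\sigma$ steps. After padding, the record has $u=\lfloor2\varepsilon K\rfloor+1\le3\varepsilon K$ entries. There are at most $3^{pu}$ possible records.

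Every point of $V$ is within $\sigma$ of a recorded cube. Hence the record determines a superset of $V+V$ with at most $u^2(6\sigma)^p\le9\cdot6^p\varepsilon^2d^p$ points. Choose $K$ independent uniform points of $\{0,\dots,d\}^p$. The probability that they all lie in $V+V$ for some such $V$ is at most

$$
\big(3^{3p\varepsilon}\cdot9\cdot6^p\varepsilon^2\big)^K,
$$

which is less than one for small $\varepsilon$. Thus some $S$ has $R_2(S)>\varepsilon\sigma K$. For $K<1/\varepsilon$, the single point $(d,0,\dots,0)$ has $R_2\ge d/2$, which suffices. □

Theorem 5 also limits the benefit of non-monomial auxiliary rows in this construction. Suppose that $(M,H)$ satisfies Definition 1(a) and that $\theta^\beta I_m=L_\beta M(\theta)$ with constant $L_\beta$ for all $\beta\in Y$, where $S\subset Y+Y$. We may shrink $Y$ to at most $2|S|$ points. Then $(M,H)$ is a bordered dilation for $Y$, so its size is at least $c\,mR_2(S)/\log\log(8|S|)$.

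## 7. Conclusion

For a fixed number of parameters, a bordered dilation determined by a $K$-term support can improve on the smallest Steiner arborescence by at most a factor of order $\log\log K$. This order is attained with two parameters, and the factor is bounded for homogeneous supports. Larger savings within the matrix-dilation framework require either the use of particular coefficient values or a departure from the bordered form. The worst-case size of the sumset construction has also been determined. The optimal size when both the basis and the coefficient matrix are unrestricted is not settled here.
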